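# Extremum seeking maximizes the chance that a molecule-counting swimmer finds the egg in the diffusive limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sperm cell has no compass and learns about the egg only by counting molecules. Its steering has been interpreted as extremum seeking control, which raises the question of whether another strategy would find the egg more often. We answer it for a constant-speed point swimmer with Poisson counts and isotropic rotational diffusion. The swimmer searches without a deadline in the steady diffusion field of one or several smooth eggs with a common surface concentration. We take the diffusive limit, in which the scaled persistence length $\epsilon$ vanishes and the bound $\kappa$ on the turning rate grows, with $\epsilon\kappa^2\to0$. We prove that the best probability of success, over all strategies with arbitrary memory, tends to $\Phi(n_0)/\Phi(n_e)$, where $\Phi(n)=1-(1+2\sqrt n)e^{-2\sqrt n}$. Here $n_0$ and $n_e$ are the mean counts per rotational diffusion time at the start and at the egg. In this limit, the shortfall of any strategy equals its weighted mean square deviation from a single extremum seeking law. A helical swimmer with an explicit adaptive band-pass pathway comes arbitrarily close to the optimum.

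## I. Introduction

A source seeker must reach an emitter using only local measurements of a scalar signal. Sea urchin sperm do so by swimming along helices whose curvature and torsion respond to an attractant released by the egg [2–4]. Abdelgalil, Aboelkassem and Taha [1] observed that this feedback has the structure of extremum seeking (ES) control [5]. They argued that the signaling pathway should act as a band-pass filter tuned to the swimming frequency, and they proposed a model whose gain adapts to the filtered stimulus. Their analysis is noise-free and concerns one feedback law. It leaves open how often any cell could find the egg, and whether ES has a special place among the possible strategies.

Earlier work approaches these questions from two sides. Following Berg and Purcell [6], several authors have related sensing noise or information to the speed of climbing a uniform gradient [7–11]. The recent optimization in [11] leaves strategies with memory, including helical ones, for future work. Other authors study the search for a target within a chosen family of strategies. Examples are helical swimmers that switch between two gains [12], chemokinetic particles with one or two internal states [13], and memoryless cells that sense the direction of each arriving molecule [14]. Infotaxis [15] uses the whole record of counts, but its searcher knows its own position. We know of no earlier determination of the best probability of success over all strategies for a swimmer that loses its orientation.

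In this letter, we determine that probability for a constant-speed point sensor in a steady diffusion field, with no deadline. We work in the limit of short persistence length and fast turning specified in Corollary 2. Let $n$ be the mean number of molecules counted per rotational diffusion time. If $n=n_0$ at the starting point and $n=n_e$ on the eggs, the answer is

$$
\frac{\Phi(n_0)}{\Phi(n_e)},\qquad \Phi(n)=1-(1+2\sqrt n)\,e^{-2\sqrt n}. \tag{1}
$$

The number and shape of the eggs enter only through $n_0$. Theorem 1 shows that every strategy falls short of (1) by its weighted mean square deviation from one ES law, up to an error that vanishes in the limit. Theorem 2 constructs a helical swimmer that approaches (1).

## II. A Primer on Extremum Seeking with Counts

An ES controller perturbs its position, removes the background from the measured signal, multiplies the remainder by the perturbation, and moves according to the accumulated product [5]. We need a version of this loop for discrete counts.

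Measure time in units of $1/D$, where $D$ is the rotational diffusion coefficient. Directions are then forgotten at rate $2$. Let $u(t)$ be the unit heading that the cell's steering would produce without rotational noise. Let $N_t$ be the number of molecules counted, $n$ its instantaneous rate, and $d\tilde N=dN-n\,dt$. Starting from $y=m=0$, define

$$
\dot y=u-2y,\qquad dm=-2m\,dt+y\,d\tilde N,\qquad x=\frac{2m}{\sqrt n}. \tag{2}
$$

The vector $y$ is the recent displacement of the cell, and $|y|\le1/2$. It serves as the carrier. The product $y\,d\tilde N$ is the demodulated stimulus, $m$ is its low-pass filtered value, and $x$ is $m$ multiplied by an adaptive gain. By *the ES law* we mean the relation

$$
y=x. \tag{3}
$$

It can hold only approximately, since some dither is needed to start the loop. The variables (2) are defined for every strategy, whether or not the cell computes them.

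The reason for the law can be sketched as follows. Put $U=2\sqrt n$. On long scales, any cell behaves like a diffusion with generator proportional to $|y|^2\Delta+(y\cdot x)\,\nabla U\cdot\nabla$. Shot noise forces $|x|^2$ and $|y|^2$ to have the same average. The ratio of drift to diffusion is therefore largest when $y=x$. The generator is then proportional to $\Delta+\nabla U\cdot\nabla$, which annihilates $\Phi(n)$ when $n$ is harmonic. The following sections turn this sketch into a proof.

## III. Modeling the Search

Let the eggs form a nonempty compact set $K\subset\mathbb R^3$, the closure of an open set with smooth boundary, whose complement is connected. A cell at $p$ counts molecules at the physical rate $\lambda c(p)$, where $c$ is the concentration, so $n=\lambda c/D$. We assume that $n$ is harmonic outside $K$, equals a constant $n_e>0$ on $\partial K$, and vanishes at infinity.

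Extend $n$ into $K$ as a smooth positive function, and put $r(p)=(1+|p|^2)^{1/2}$. Boundary regularity and the multipole expansion give

$$
C^{-1}r^{-1}\le n\le Cr^{-1},\qquad |\nabla^jn|\le Cr^{-1-j}\quad(j\le3). \tag{4}
$$

We add isotropic rotational diffusion to the rigid-body kinematics used in [1]:

$$
\dot p=\epsilon Re_1,\qquad dR=R\circ\big(\widehat\Omega\,dt+\sqrt2\,d\widehat B\big). \tag{5}
$$

Here $R\in SO(3)$, a hat denotes the skew-symmetric matrix of a vector, and $B$ is a standard Brownian motion in $\mathbb R^3$. The parameter $\epsilon$ is the persistence length $v/D$ divided by the unit of length, where $v$ is the swimming speed. The counting process $N$ has intensity $n(p_t)$.

A *strategy* is a measurable causal rule that selects the angular velocity $\Omega_t$ from the past counts, subject to $|\Omega_t|\le\kappa$, where $\kappa\ge1$. It may use unlimited memory and computation. It may be designed with knowledge of the field and of the initial state $(p_0,R_0)$. Randomized strategies are covered by conditioning on their random seed.

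Let $\tau$ be the first time at which $p_t\in K$. For $p_0\notin K$, write

$$
P=\Pr(\tau<\infty),\qquad n_0=n(p_0).
$$

For comparison, a Brownian particle succeeds with probability $n_0/n_e$.

To separate steering from noise, define

$$
\dot Q=Q\widehat\Omega,\quad Q_0=\mathbf 1,\qquad u=Qe_1,\qquad \Xi=RQ^{\mathsf T}. \tag{6}
$$

Then $u$ depends only on the counts, $|u|=1$, $|\dot u|\le\kappa$, and $\dot p=\epsilon\,\Xi u$. Moreover, $d\Xi=\sqrt2\,\Xi\circ\widehat{Q\,dB}$. Thus, for every strategy, $\Xi$ is a Brownian motion on $SO(3)$ in the joint filtration. Its generator $\mathcal L$ satisfies $\mathcal L\Xi=-2\Xi$.

## IV. The Cost of Departing from Extremum Seeking

For $\theta>0$, define

$$
F_\theta=\Phi(\theta^2n),\qquad a_\theta=\nabla F_\theta\cdot\nabla U=2\theta^2e^{-2\theta\sqrt n}\,\frac{|\nabla n|^2}{\sqrt n}\ge0 .
$$

Since $\Phi'(n)=2e^{-2\sqrt n}$ and $n$ is harmonic, $\Delta F_\theta=-\theta a_\theta$ outside $K$. Functions of position inside time integrals are always evaluated at $p_t$.

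**Theorem 1.** *There are constants $c_0,C>0$, depending only on $K$ and $n_e$, with the following property. If $\epsilon\kappa^2\le c_0$, then for every strategy and initial state,*

$$
\big|\Phi(n_e)P-\Phi(n_0)+\Lambda\big|\le C\epsilon\kappa^2n_0,\qquad
\Lambda=\frac{\epsilon^2}{3}\,\mathbb E\int_0^\tau a_1\,|y-x|^2\,dt. \tag{7}
$$

*In particular, $P\le(1+C\epsilon\kappa^2)\,\Phi(n_0)/\Phi(n_e)$.*

The search may last forever, so errors must be controlled uniformly in time. Fix $T<\infty$ and set

$$
\sigma=T\wedge\tau,\qquad w=r^{-13/4},
$$

$$
I=\mathbb E\int_0^\sigma w\,dt,\qquad J=r(p_0)^{-1}+\mathbb E\,r(p_\sigma)^{-1},\qquad \mathcal E=\epsilon J+\epsilon^3I.
$$

We assume $\epsilon\le1/8$, so that $|\dot w|\le w/2$ along the path. In this section, constants do not depend on $T$, $\epsilon$, $\kappa$, the strategy or the initial state. The following proposition is proved in the Appendix.

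**Proposition 1.** *Let $F\in C^3$ satisfy $|\nabla^jF|\le Cr^{-1-j}$ for $0\le j\le3$. Let $a\in C^1$ satisfy $|a|+r|\nabla a|\le Cw$. Then every strategy obeys*

$$
\mathbb EF(p_\sigma)-F(p_0)=\frac{2\epsilon^2}{3}\,\mathbb E\int_0^\sigma\Big(|y|^2\Delta F+(y\cdot x)\,\nabla F\cdot\nabla U\Big)dt+O(\mathcal E), \tag{8}
$$

$$
\epsilon^2\,\mathbb E\int_0^\sigma a\,\big(|x|^2-|y|^2\big)\,dt=O(\mathcal E). \tag{9}
$$

*Proof of Theorem 1.* For bounded $n$ and $j\le3$ we have $|\Phi^{(j)}(n)|\le Cn^{1-j}$. By (4), the proposition therefore applies to $F_\theta$ and $a_\theta$. It gives

$$
\begin{aligned}
\mathbb EF_\theta(p_\sigma)-F_\theta(p_0)
&=\frac{2\epsilon^2}{3}\,\mathbb E\int_0^\sigma a_\theta\big(y\cdot x-\theta|y|^2\big)dt+O(\mathcal E)\\
&=\frac{2\epsilon^2}{3}\,\mathbb E\int_0^\sigma a_\theta\Big((1-\theta)|y|^2-\tfrac12|y-x|^2\Big)dt+O(\mathcal E).
\end{aligned} \tag{10}
$$

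The theorem will follow from the case $\theta=1$ once $\mathcal E$ is bounded.

First take $\theta=2$. The function $F_2$ is comparable to $r^{-1}$, and $a_2\ge C^{-1}r^{1/2}|\nabla n|^2$. Hence

$$
J+\epsilon^2\,\mathbb E\int_0^\sigma r^{1/2}|\nabla n|^2|y|^2dt\le C(n_0+\mathcal E). \tag{11}
$$

Next apply (8) to the positive function $\psi=2r^{-1}-r^{-5/4}$, for which

$$
\Delta\psi=-6r^{-5}-\tfrac5{16}r^{-13/4}+\tfrac{65}{16}r^{-21/4}\le-\tfrac5{16}w.
$$

Since $|\nabla\psi\cdot\nabla U|\le Cr^{-3/2}|\nabla n|$, Young's inequality gives

$$
|(y\cdot x)\,\nabla\psi\cdot\nabla U|\le\tfrac1{16}w|x|^2+Cr^{1/2}|\nabla n|^2|y|^2.
$$

Put $I_y=\mathbb E\int_0^\sigma w|y|^2dt$. Using (9) with $a=w$, and then (11), we obtain

$$
J+\epsilon^2I_y\le C(n_0+\mathcal E). \tag{12}
$$

Bounded turning prevents $y$ from staying small. Indeed,

$$
\frac{d}{dt}(u\cdot y)\ge1-(\kappa+2)|y|\ge\tfrac12-\tfrac12(\kappa+2)^2|y|^2.
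$$

Multiply by $w$ and integrate by parts, using $|u\cdot y|\le1/2$ and $|\dot w|\le w/2$. The result is $I\le18\kappa^2I_y+2J$. With (12), this gives $\mathcal E\le C\epsilon\kappa^2(n_0+\mathcal E)$. The quantity $\mathcal E$ is finite because $T$ is finite. For small $c_0$, we conclude that

$$
\mathcal E\le C\epsilon\kappa^2n_0,\qquad \epsilon^2I\le C\kappa^2n_0,\qquad
\epsilon^2\,\mathbb E\int_0^\sigma w\big(|x|^2+|y|^2\big)dt\le Cn_0. \tag{13}
$$

Now let $T\to\infty$. On the event $\{\tau=\infty\}$, the function $w(p_t)$ is almost surely integrable and is Lipschitz in $t$. It therefore tends to zero, so $|p_t|\to\infty$. Consequently,

$$
\mathbb EF_\theta(p_\sigma)\to\Phi(\theta^2n_e)P.
$$

The integrals in (10) converge by (13). Taking $\theta=1$ proves (7). The last assertion follows from $\Lambda\ge0$ and the concavity bound $\Phi(n_0)\ge n_0\Phi(n_e)/n_e$. ∎

A cell cannot reach the optimum merely by keeping both $x$ and $y$ small. The ES law must hold with small *relative* error.

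**Corollary 1.** *Fix $p_0\notin K$, and consider a sequence of parameters and strategies with $\epsilon\kappa^2\to0$. Then $P\to\Phi(n_0)/\Phi(n_e)$ if and only if*

$$
\mathbb E\int_0^\tau a_1|y-x|^2dt=o\Big(\mathbb E\int_0^\tau a_1|y|^2dt\Big). \tag{14}
$$

*Proof.* Let $\Lambda_0=\epsilon^2\,\mathbb E\int_0^\tau a_1|y|^2dt$. By (13), $\Lambda_0$ is bounded. Thus (14) implies $\Lambda\to0$, and (7) gives the limit.

Conversely, suppose that $P$ has this limit, so that $\Lambda\to0$. Apply (8) with $F=n$. Using $2\,y\cdot x\le|x|^2+|y|^2$, equation (9), and $0\le\nabla n\cdot\nabla U\le Ca_1$, we find

$$
n_eP-n_0\le C\Lambda_0+o(1).
$$

The left side has a positive limit, because $\Phi$ is strictly concave and $0<n_0<n_e$. Hence $\Lambda_0$ stays away from zero, and (14) follows. ∎

## V. A Near-Optimal Pathway and Its Closed Loop Behavior

We now realize the ES law with a time-invariant pathway whose only input is the counts. It has seven states: a scalar $\xi$ and two vectors $y_b,m_b$ in the body frame. Starting from $\xi=1$ and $y_b=m_b=0$, they obey

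$$
\begin{aligned}
\mu\,d\xi&=dN-\xi\,dt,\\
\dot y_b&=e_1-2y_b-\Omega\times y_b,\\
dm_b&=-(2m_b+\Omega\times m_b)\,dt+y_b\,(dN-\xi\,dt).
\end{aligned} \tag{15}
$$

With $\operatorname{sat}z=z/\sqrt{1+|z|^2/M^2}$, the response $\eta\in\mathbb R^3$ and the angular velocity $\Omega=(\omega_\parallel,0,\omega_\perp)$ are

$$
\eta=\operatorname{sat}\Big(\frac{2\omega\,m_b}{\sqrt\xi}\Big)-\omega y_b,\qquad
\omega_\parallel=\omega_{\parallel0}+k\eta_3,\qquad \omega_\perp=\omega-2k\eta_1. \tag{16}
$$

The positive variable $\xi$ estimates the background and sets the gain. The first two components of $m_b$ form a resonator at the swimming frequency, and they steer the curvature. The third component follows the slow trend of the stimulus and changes the pitch. If $\omega_{\parallel0}=0$, the third components stay zero and curvature is the only control.

**Theorem 2.** *Fix $K$, $n_e$, $\omega_{\parallel0}\in\mathbb R$, $k>0$ and $\delta>0$, and put $\theta=k/(k+4)$. There are $M,\omega,\mu,\epsilon_0>0$ such that (15)–(16) is a strategy with $\kappa=2\omega$ and*

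$$
\left|P\,\frac{\Phi(\theta^2n_e)}{\Phi(\theta^2n_0)}-1\right|\le\delta
$$

*for all $\epsilon\le\epsilon_0$ and all initial states $(p_0,R_0)$.*

Since $\theta\to1$ as $k\to\infty$, the two theorems together determine the optimum.

**Corollary 2.** *Fix $K$ and $n_e$, and let $P^*$ be the supremum of $P$ over all strategies. As $\kappa\to\infty$ with $\epsilon\kappa^2\to0$, the ratio of $P^*$ to $\Phi(n_0)/\Phi(n_e)$ tends to one, uniformly in the initial state.*

*Proof of Theorem 2.*

*Step 1: the turning rate is bounded.* Let $u,\nu,\beta$ be the columns of $Q$. They satisfy

$$
\dot u=\omega_\perp\nu,\qquad \dot\nu=-\omega_\perp u+\omega_\parallel\beta,\qquad \dot\beta=-\omega_\parallel\nu.
$$

Equations (15) give $Qy_b=y$. Define

$$
\hat m=Qm_b,\quad Y=\omega y,\quad X=\omega x,\quad Z=Y+\nu,\quad X^*=\operatorname{sat}\big(2\omega\hat m/\sqrt\xi\big).
$$

The terms of order $\omega$ cancel in $\dot Z$, leaving

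$$
\dot Z=-2Z+2\nu+\omega_{\parallel0}\beta+kS(X^*-Z),\qquad
S=2uu^{\mathsf T}+\beta\beta^{\mathsf T}=\mathbf 1+uu^{\mathsf T}-\nu\nu^{\mathsf T}. \tag{17}
$$

We have $Z\cdot S(X^*-Z)\le X^*\cdot SX^*/4\le M^2/2$. Thus $Z$, and hence $Y$ and $\eta$, are bounded by a constant depending only on $k$, $M$ and $\omega_{\parallel0}$. For large $\omega$, it follows that $|\Omega|\le2\omega$.

*Step 2: reduction to a bounded region.* Let $\chi$ be $a_\theta$ times a smooth, compactly supported cutoff with values in $[0,1]$ that equals one for $r\le L$. Write

$$
\langle f\rangle=\frac{\epsilon^2}{\omega^2n_0}\,\mathbb E\int_0^\tau\chi f\,dt.
$$

Since $a_\theta\le Cr^{-1/4}w$, equations (10) and (13) give, for small $\epsilon$,

$$
\frac{\big|\Phi(\theta^2n_e)P-\Phi(\theta^2n_0)\big|}{n_0}\le\big|\langle Y\cdot X-\theta|Y|^2\rangle\big|+CL^{-1/4}+C\epsilon\omega^2. \tag{18}
$$

They also give $\langle1\rangle\le C$. These constants do not depend on $L$, $M$, $\omega$ or $\mu$.

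Fix $L$ and $M$. Write $A\simeq A'$ if $A-A'$ tends to zero, uniformly in the initial state, when first $\epsilon\to0$ and then $\omega,\mu\to\infty$. On the support of $\chi$, the rate $n$ is bounded below. Since $|y|\le C/\omega$, Lemma A1(a) of the Appendix bounds every moment $\langle|X|^j\rangle$ independently of $\omega$ and $\mu$.

*Step 3: the background estimate is accurate.* Put $e=\xi-n(p_t)$. The drift of $e^2$ is

$$
-2e^2/\mu+n/\mu^2+O(\epsilon|e|).
$$

Also $|\dot w|\le4\epsilon w$. For $\epsilon$ small in terms of $\mu$, the drift of $we^2$ is therefore at most $w(-e^2/\mu+C/\mu^2)$. Hence

$$
\mathbb E\int_0^\sigma we^2dt\le CI/\mu+C\mu\,w(p_0).
$$

Next, $\frac d{dt}(\hat m-m)=-2(\hat m-m)-ey$. Differentiating $w|\hat m-m|^2$ gives

$$
\omega^2\,\mathbb E\int_0^\sigma w|\hat m-m|^2dt\le C\,\mathbb E\int_0^\sigma we^2dt.
$$

On the support of $\chi$, we have $|X^*-\operatorname{sat}X|\le C(|e|+\omega|\hat m-m|)$. When $|e|\ge n/2$, this follows from $|\operatorname{sat}z|\le M$. Otherwise it follows because $\operatorname{sat}$ is 1-Lipschitz and $|\partial_\alpha\operatorname{sat}(\alpha z)|\le M/\alpha$. By (13),

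$$
\langle|X^*-\operatorname{sat}X|^2\rangle\simeq0. \tag{19}
$$

*Step 4: averaging over the helix.* Let $\mathcal A$ denote the drift computed with $p$ held fixed. In this computation,

$$
dX=-2X\,dt+2n^{-1/2}\,Y\,d\tilde N.
$$

Lemma A1(b), applied to $\chi h$, gives $\langle\mathcal Ah\rangle\simeq0$ for every smooth $h(Q,Z,X)$ whose derivatives grow at most polynomially.

If $h$ depends only on $(\beta,Z,X)$, then

$$
\mathcal A(hu)=\omega h\nu+O\big((1+|X|)^j\big),\qquad
\mathcal A(hu\nu^{\mathsf T})=\omega h(\nu\nu^{\mathsf T}-uu^{\mathsf T})+O\big((1+|X|)^j\big)
$$

for some $j$, uniformly in $\omega$ and $\mu$. Dividing by $\omega$ gives

$$
\langle h\nu\rangle\simeq0,\qquad\langle h(S-\mathbf 1)\rangle\simeq0. \tag{20}
$$

By (17), (19) and (20), such functions also satisfy $\langle\bar{\mathcal A}h\rangle\simeq0$, where $\bar{\mathcal A}$ is $\mathcal A$ with $\dot Z$ replaced by

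$$
-(k+2)Z+k\operatorname{sat}X+\omega_{\parallel0}\beta.
$$

We use three choices of $h$.

- For $h=\beta\cdot X$, the drift is $-2\beta\cdot X-\omega_\parallel\,\nu\cdot X$. Since $\omega_\parallel=\omega_{\parallel0}+k\beta\cdot(X^*-Z)$, equations (19) and (20) give $\langle\beta\cdot X\rangle\simeq0$.
- For $h=Z\cdot X$, we then obtain $(k+4)\langle Z\cdot X\rangle\simeq k\langle X\cdot\operatorname{sat}X\rangle$.
- For $h=|X|^2$, we obtain $\langle|X|^2\rangle\simeq\langle|Y|^2\rangle$.

Finally, $\langle Y\cdot X\rangle\simeq\langle Z\cdot X\rangle$ by (20). Therefore

$$
\langle Y\cdot X-\theta|Y|^2\rangle\simeq-\theta\,\big\langle|X|^2-X\cdot\operatorname{sat}X\big\rangle. \tag{21}
$$

*Step 5: saturation costs little.* In this step, constants may depend on $L$ but not on $M$. Let

$$
W=1+|X|^2+\frac{4}{k+2}|Z|^2.
$$

Using $|\operatorname{sat}X|\le|X|$ and $Y=Z-\nu$, we find

$$
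\bar{\mathcal A}W\le-\frac8{k+2}\big(|X|^2+|Z|^2\big)+C(1+|Z|)\le-c_1W+C
$$

for some $c_1>0$. On the support of $\chi$, a count multiplies $W$ by a factor $z\in(0,C]$. On that interval, $z^{1+q}-1-(1+q)(z-1)\le Cq$ for $0<q\le1$. For a small $q$ independent of $M$, it follows that

$$
\bar{\mathcal A}W^{1+q}\le(1+q)W^q\bar{\mathcal A}W+CqW^{1+q}\le-\tfrac12c_1W^{1+q}+C.
$$

Thus $\langle W^{1+q}\rangle\le C$, up to a term that is $\simeq0$. Since

$$
0\le|X|^2-X\cdot\operatorname{sat}X\le M^{-2q}|X|^{2+2q},
$$

the right side of (21) is at most $CM^{-2q}$ in absolute value in the limit.

In (18), choose $L$ large, then $M$ large, then $\omega$ and $\mu$ large, and finally $\epsilon$ small. This makes the right side as small as desired. Concavity gives $\Phi(\theta^2n_0)\ge n_0\Phi(\theta^2n_e)/n_e$, which completes the proof. ∎

## VI. Discussion

Within this model and limit, the analogy drawn in [1] becomes an optimality principle. An ES loop approaches the best possible probability of success, and every strategy that approaches it obeys the law (3) in the sense of (14). The necessity concerns the feedback law and does not single out a gait. In our construction, the helix supplies the dither and lets a constant-speed cell control its mean displacement.

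The result also bounds how much chemotaxis can enlarge an egg. For a sphere of radius $r_e$, write $n=d_1/|p|$, so that $d_1$ is the distance at which this profile gives one count per rotational diffusion time. From far away, the limiting optimum (1) agrees with the probability that a Brownian particle hits a sphere of radius

$$
r_*=\frac{2d_1}{\Phi(d_1/r_e)}.
$$

For a weak source, $r_*\approx r_e$. For a strong source, $r_*\approx2d_1$. This radius is proportional to the emission rate, inversely proportional to $D$, and independent of the swimming speed. Starting at distance $d_1$ from a strong source, the limiting optimum is about $1-3e^{-2}\approx0.59$.

The optimal gain scales as $n^{-1/2}$. A gain that adapts to the stimulus itself, as in [2], scales as $n^{-1}$. The adaptation proposed in [1] has the optimal exponent. In the notation of that paper, the substitution $\zeta=\eta/\rho$ turns its last two pathway equations into

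$$
\mu\dot\zeta=\dot\xi-\zeta,\qquad \frac\mu2\,\frac{d}{dt}\rho^{-2}=\zeta^2-\rho^{-2}.
$$

Thus $\rho^{-2}$ is a running mean square of the band-passed stimulus. Under stationary Poisson counts of rate $n$, its mean is proportional to $n$. We do not claim that the pathway of [1], or a real sperm cell, attains (1).

The assumptions limit the biological reach of these results. We have neglected flow, translational diffusion, decay of the attractant and the size of the sensor. The constants depend on $K$ and $n_e$. If the persistence length is not small compared with the egg, one can replace $K$ by a larger smooth superlevel set of $n$, provided the smallness condition holds for that set. This yields only an upper bound for reaching the egg itself. Finally, the near-optimal helix is tight and its net progress is slow. The upper bound remains valid for a cell with a finite lifetime, but the optimum under a deadline is not determined here.

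## Appendix: Proof of Proposition 1

Since $n$ is bounded, $N_T$ has moments of every order. All local martingales below are therefore martingales on $[0,T]$. For a function $h(p,Q,y,m)$, let $\mathcal Ah$ be its drift in Itô's formula, omitting the term $\nabla_ph\cdot\dot p$. Put $\mathcal N_t=\int_0^te^{-(t-s)}dN_s$.

**Lemma A1.** *(a) If $|y|\le\bar y$ and $j\ge2$ is even, then*

$$
\mathbb E\big[w|m|^j\big]_{t=\sigma}+\mathbb E\int_0^\sigma w|m|^jdt\le C_j\,\bar y^{\,j}I.
$$

*The same holds with $\mathcal N^2$ in place of $|m|^j$ and $CI$ on the right.*

*(b) Let $h\in C^1$ satisfy $|h|\le Cr^{-9/4}(1+|m|)^j$ and $|\nabla_ph|\le Cw(1+|m|)^j$ for some $j$. Then $\epsilon^2\,\mathbb E\int_0^\sigma\mathcal Ah\,dt=O(\mathcal E)$.*

*Proof.* The drift of $|m|^j$ is

$$
-2j|m|^j+n\big(|m+y|^j-|m|^j-j|m|^{j-2}m\cdot y\big)\le-2|m|^j+C_j\bar y^{\,j}.
$$

The drift of $\mathcal N^2$ is $-2\mathcal N^2+n(2\mathcal N+1)\le-\frac32\mathcal N^2+C$. Multiplying by $w$, integrating, and using $|\dot w|\le w/2$ proves (a).

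For (b), Itô's formula gives

$$
\mathbb E\int_0^\sigma\mathcal Ah\,dt=\mathbb E\,h\big|_{t=\sigma}-h\big|_{t=0}-\epsilon\,\mathbb E\int_0^\sigma\nabla_ph\cdot\Xi u\,dt.
$$

The last term is $O(\epsilon I)$ by (a). The boundary terms are controlled by (a) and

$$
\epsilon^2r^{-9/4}(1+|m|)^j\le\epsilon r^{-1}+\epsilon^3w(1+|m|)^{2j}.\qquad∎
$$

Equation (9) follows from (b) with $h=a|m|^2/n$, because $\mathcal Ah=a(|y|^2-|x|^2)$.

For (8), we use a variant of the perturbed test function method [16] that allows arbitrary dependence on the history. Fix $t$. Let $H(p)$ be a function of $p$ and of the count record on $[0,t]$. Assume that it is $C^1$ in $p$, with $|H|+|\nabla H|\le C_t(1+N_t)$.

For $s\le t$, let $H_s(p)$ be the mean of $H(p)$ when the record up to time $s$ is kept and the rest is replaced by an independent Poisson process of constant rate $n(p)$. Differentiating the Poisson likelihood gives

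$$
\nabla H_s(p)=\Big[\nabla H+\big(N_t-N_s-n(p)(t-s)\big)H\,\nabla\log n(p)\Big]_s. \tag{A1}
$$

**Lemma A2.** *If $\mathcal L\phi=-\gamma\phi$, then*

$$
e^{\gamma s}\phi(\Xi_s)H_s(p_s)-\epsilon\int_0^se^{\gamma s'}\phi(\Xi_{s'})\,\nabla H_{s'}(p_{s'})\cdot\Xi_{s'}u_{s'}\,ds'
$$

*is a martingale for $0\le s\le t$.*

*Proof.* Given the record up to $s$, let $H^\circ$ be the value of $H$ if no further count occurs. Let $H^+_{s'}$ be the value of $H_{s'}$ if the next count occurs at $s'$. With $n=n(p)$,

$$
H_s=e^{-n(t-s)}H^\circ+\int_s^tne^{-n(s'-s)}H^+_{s'}\,ds'.
$$

Between counts, this gives $\partial_sH_s=-n(H_s^+-H_s)$ almost everywhere, and it justifies the chain rule along $p_s$. At a count, $H_s$ jumps to $H_s^+$. Therefore

$$
dH_s(p_s)=(H_s^+-H_{s-})(p_s)\,d\tilde N_s+\epsilon\,\nabla H_s(p_s)\cdot\Xi_su_s\,ds.
$$

This process has finite variation, and $e^{\gamma s}\phi(\Xi_s)$ is a continuous martingale. The product rule proves the claim. ∎

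Stopping at $t\wedge\tau$ yields

$$
\begin{aligned}
\mathbb E\big[1_{t<\tau}H(p_t)\phi(\Xi_t)\big]
={}&e^{-\gamma t}H_0(p_0)\phi(\Xi_0)-\mathbb E\big[1_{\tau\le t}\,e^{-\gamma(t-\tau)}H_\tau(p_\tau)\phi(\Xi_\tau)\big]\\
&+\epsilon\int_0^te^{-\gamma(t-s)}\,\mathbb E\big[1_{s<\tau}\,\phi(\Xi_s)\nabla H_s(p_s)\cdot\Xi_su_s\big]ds.
\end{aligned} \tag{A2}
$$

We now prove (8). Repeated indices are summed, and $b=\nabla F\cdot\nabla\log n$.

*Step 1: first expansion.* We start from

$$
\mathbb EF(p_\sigma)-F(p_0)=\epsilon\int_0^T\mathbb E\big[1_{t<\tau}\,\partial_iF(p_t)\,u_l(t)\,\Xi_{il}(t)\big]dt.
$$

Apply (A2) with $H=\partial_iF(p)u_l(t)$, $\phi=\Xi_{il}$ and $\gamma=2$. Since $|H|\le Cr^{-2}$, the two boundary terms contribute $O(\epsilon J)$. By (A1), the remaining term is

$$
\epsilon^2\iint_{0<s<t<T}e^{-2(t-s)}\,\mathbb E\big[1_{s<\tau}\,(G_{iljl'})_s(p_s)\,\Xi_{il}(s)\,\Xi_{jl'}(s)\big]ds\,dt, \tag{A3}
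$$

where, for each pair $s<t$,

$$
G_{iljl'}(p)=u_l(t)u_{l'}(s)\Big(\partial_i\partial_jF+\big(N_t-N_s-n(p)(t-s)\big)\,\partial_iF\,\partial_j\log n\Big).
$$

*Step 2: averaging the orientation.* The tensor square of the vector representation of $SO(3)$ splits into degrees $0$, $1$ and $2$. Hence $\Xi_{il}\Xi_{jl'}$ equals $\frac13\delta_{ij}\delta_{ll'}$ plus eigenfunctions with $\gamma=2$ and $\gamma=6$.

For $s'\le s$, equations (4) and (A1) and the variance of a Poisson variable give

$$
|G_{s'}|+r|\nabla G_{s'}|\le C(1+t-s')\,r^{-3}.
$$

Apply (A2) to each nonconstant eigenfunction, with terminal time $s$ and $H=G_s$. Note that $(G_s)_{s'}=G_{s'}$. The two exponential factors together are at most $e^{-2(t-s')}$. After integration over $s$ and $t$, these terms contribute $O(\epsilon^2J+\epsilon^3I)$.

Up to $O(\mathcal E)$, expression (A3) therefore equals

$$
\frac{\epsilon^2}{3}\iint_{0<s<t<T} e^{-2(t-s)}\,\mathbb E\big[1_{s<\tau}\,g_s(p_s)\big]ds\,dt, \tag{A4}
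$$

where

$$
g(p)=u(t)\cdot u(s)\Big(\Delta F(p)+b(p)\big(N_t-N_s-n(p)(t-s)\big)\Big).
$$

*Step 3: returning to the true counts.* For $s\le s'\le t$, equation (A1) gives

$$
|g_{s'}|+r|\nabla g_{s'}|\le C(1+t-s)^2(1+N_{s'}-N_s)\,r^{-3}.
$$

We also have

$$
\int_0^{s'}\!ds\int_{s'}^\infty\! dt\;e^{-2(t-s)}(1+t-s)^2(1+N_{s'}-N_s)\le C(1+\mathcal N_{s'}).
$$

Apply Lemma A2 with $\phi=1$ between the times $s$ and $t\wedge\tau$, on the event $\{s<\tau\}$. It shows that replacing $1_{s<\tau}g_s(p_s)$ by $1_{t<\tau}g(p_t)$ changes (A4) by at most

$$
C\epsilon^2\,\mathbb E\big[r^{-3}(1+\mathcal N)\big]_{t=\sigma}+C\epsilon^3\,\mathbb E\int_0^\sigma r^{-4}(1+\mathcal N)\,dt.
$$

This is $O(\mathcal E)$ by Lemma A1(a) and the inequality $\epsilon^2r^{-3}\mathcal N\le\epsilon r^{-1}+\epsilon^3w\mathcal N^2$.

Next, $r(p_{s'})\ge r(p_t)/(1+t-s)$ for $s'\in[s,t]$. By (4),

$$
\Big|n(p_t)(t-s)-\int_s^tn(p_{s'})\,ds'\Big|\le C\epsilon(1+t-s)^4\,r(p_t)^{-2}.
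$$

Since $|b|\le Cr^{-3}$, we may replace $N_t-N_s-n(p_t)(t-s)$ by $\tilde N_t-\tilde N_s$ at a cost of $O(\epsilon^3I)$.

*Step 4: identifying the ES variables.* By (2) and Fubini's theorem,

$$
\int_0^te^{-2(t-s)}u(s)\,ds=y_t,\qquad\int_0^te^{-2(t-s)}u(s)\big(\tilde N_t-\tilde N_s\big)ds=m_t.
$$

We have thus shown that

$$
\mathbb EF(p_\sigma)-F(p_0)=\frac{\epsilon^2}{3}\,\mathbb E\int_0^\sigma\big(\Delta F\;u\cdot y+b\;u\cdot m\big)dt+O(\mathcal E).
$$

Finally, apply Lemma A1(b) to $h=\frac12|y|^2\Delta F+b\;y\cdot m$, for which

$$
\mathcal Ah=\Delta F\,\big(u\cdot y-2|y|^2\big)+b\,\big(u\cdot m-4\,y\cdot m\big).
$$

This replaces the integrand by $2|y|^2\Delta F+4b\;y\cdot m$. Since $2b\;y\cdot m=(y\cdot x)\,\nabla F\cdot\nabla U$, equation (8) follows. ∎
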